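\documentclass[11pt,leqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}

\begin{document}
\title[Minimax deconvolution with $\tau$-dependent inputs]
{Minimax and adaptive density deconvolution with $\tau$-dependent inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
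We determine the minimax rates for estimating the marginal density of a
stationary sequence in $\R^d$, observed directly or with an additive error
which is ordinary smooth of order $\gamma$, when its $\tau$-dependence
coefficients decrease as $k^{-a}$. The exponent is found for every $a>0$ and
every Sobolev regularity. If the coefficients are computed given the whole
past, the rates of the independent case hold for $a>1$, even without noise,
and new rates appear for $a<1$. If they are computed given a single variable,
the rates are different, and the threshold without noise is $1+1/d$.
Adaptation has a threshold of its own: for the first kind of coefficients, one
estimator can have the rates of the independent case for all regularities if
and only if $a\geq 1+1/(2\gamma+d)$. For $a$ between $1$ and this value,
adaptation costs a power of $n$, which we identify.
\end{abstract}
\maketitle

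\noindent{\small Deconvolution. Weak dependence. Minimax rates. Adaptation.
Wasserstein distance.}

\section{Introduction}

A stationary signal is often recorded by a device which adds its own error to
each measurement. The data are then
\begin{equation}\label{model}
Z_i=X_i+\varepsilon_i,\qquad i=1,\dots,n,
\end{equation}
where $(X_i)_{i\in\Z}$ is strictly stationary with values in $\R^d$, and the
errors $\varepsilon_i$ are i.i.d., of known law, and independent of the inputs
$X_i$. The case $\varepsilon_i=0$ is allowed.

We want to know how well the density $g$ of $X_0$ can be estimated, in mean
integrated square error (MISE), when the dependence is controlled only through
the $\tau$-coefficients of Dedecker and Prieur (2004, 2005). These
coefficients compare the conditional law of the future with its stationary law
in Wasserstein distance. They are small for many sequences which are not
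mixing. In return they allow the conditional law of $X_k$ to be purely atomic
at every lag, which is a serious obstacle when the target is a density.

For independent inputs the answer is classical. If $g$ has Sobolev regularity
$s$ and the characteristic function of the errors decreases as $|y|^{-\gamma}$,
the minimax rate is $n^{-2s/(2s+2\gamma+d)}$, and it can be reached without
knowing $s$. See Fan (1991, 1993), Pensky and Vidakovic (1999) and Comte,
Rozenholc and Taupin (2006) for $d=1$. Mixing inputs are treated by Masry
(1993) and Viennet (1997), and linear processes by Hall and Hart (1990), Wu
and Mielniczuk (2002) and Kulik (2008). Anevski (2026) considers monotonicity
constraints.

Our starting point is the work of Comte, Dedecker and Taupin (2006), who
studied \eqref{model} for $d=1$ with two coefficients. The first one,
$\tau_1$, conditions on one variable, and the second one, $\tau_\infty$, on
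the whole past. At frequency cut-off $m$, they bound the contribution of the
dependence to the MISE by a multiple of $n^{-1}m^2\sum_{k<n}\tau_1(k)$. For
summable coefficients this is negligible if $\gamma>1/2$, but they note that
it gives slower rates when there is no noise. For $\gamma>1/2$ they also
obtain adaptation, with a penalty free of dependence coefficients, if
$\tau_\infty(k)=O(k^{-a})$ and $a>2+4/(2\gamma+1)$. Without noise and for
$d=1$, the inequalities of Dedecker and Prieur (2005) give the usual rates for
bounded $g$ if $a>2$. Other sufficient conditions are due to Ragache and
Wintenberger (2006) and, for adaptive estimators, to Lerasle (2009, 2011). All
these results are upper bounds. We know of no earlier minimax lower bound for
these classes apart from the one inherited from independent data.

In Section \ref{sec4} we find the minimax rates for both coefficients and all
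$(a,s,\gamma,d)$. They are exact up to constants, except at some critical
values of the parameters, where only the exponent is obtained. The loss
observed by Comte, Dedecker and Taupin is real for $\tau_1$: without noise, no
estimator has the usual rate if $a<1+1/d$. It is not real for $\tau_\infty$,
for which $a>1$ is enough in every dimension, and this threshold is sharp. The
gap is unexpected, since the MISE of a linear estimator only involves the laws
of the pairs $(X_0,X_k)$. For $a<1$ the rates under $\tau_\infty$ change form
at $a=1/d$ and at $s=d/2$, and they saturate at $n^{-a}$.

Section \ref{sec5} is concerned with adaptation. We build an estimator whose
penalty involves no dependence coefficient, with or without noise, and we
prove an oracle inequality for every $a>1$. The remainder is $Mn^{-a}$, where
$M$ is the largest frequency examined. We then show that no estimator avoids
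this term. Hence adaptation to all regularities is free if and only if
$a\geq1+1/(2\gamma+d)$. For $1<a<1+1/(2\gamma+d)$, each minimax rate is that
of independent data, but these rates cannot be reached simultaneously. We also
find the threshold for the $\mathbb{L}^p$ coupling coefficients of causal
shifts.

The upper bounds rest on a transport inequality (Lemma \ref{transport}). It
says that a law which is close to a bounded density in Wasserstein distance
may have atoms, but that the sum of their squared masses is at most of the
order of the distance. Covariance inequalities only use the largest atom. A
martingale decomposition, available when the whole past is given, uses the sum
of squares.

\section{Some measures of dependence}\label{dep}

For two laws on a normed space of finite dimension and $r\geq1$, let
$W_r(\nu,\nu')$ be the minimum of $(\E\|U-V\|^r)^{1/r}$ over all pairs with
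$U\sim\nu$ and $V\sim\nu'$. A density is identified with its law. For an
integrable variable $Y$ and a $\sigma$-algebra $\cM$, put
$$
\tau(\cM,Y)=\E\,W_1(\PP_{Y|\cM},\PP_Y).
$$
Let $\cM_i=\sigma(X_j,j\leq i)$ and $\E_i=\E(\cdot|\cM_i)$. With the norm
$l^{-1}(|x_1|+\dots+|x_l|)$ on $(\R^d)^l$, and for integrable $X_0$, define
$$
\tau_1(k)=\tau(\sigma(X_0),X_k),\qquad
\tau_\infty(k)=\sup_{l\geq1}\ \sup_{k\leq i_1<\dots<i_l}
\tau\big(\cM_0,(X_{i_1},\dots,X_{i_l})\big).
$$
Then $\tau_1(k)\leq\tau(\cM_0,X_k)\leq\tau_\infty(k)$.

\subsection{Coupling}\label{coupling}
We use the following result of Dedecker and Prieur (2005, Section 7.1). If
$Y^*$ is distributed as $Y$ and independent of $\cM$, then
$\tau(\cM,Y)\leq\E\|Y-Y^*\|$. If $U$ is uniform on $[0,1]$ and independent of
$\cM\vee\sigma(Y)$, equality holds for some such $Y^*$ which is measurable
with respect to $\cM\vee\sigma(Y,U)$.

\subsection{Examples}
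A causal shift is a sequence $X_i=F(\eta_i,\eta_{i-1},\dots)$ with i.i.d.
innovations $\eta_i$. Let $X_k^*$ be obtained by replacing $(\eta_i)_{i\leq0}$
with an independent copy, and put
$\delta_p(k)=(\E|X_k-X_k^*|^p)^{1/p}$, as in Wu (2005). Then
\begin{equation}\label{shift}
\tau_\infty(k)\leq\sup_{i\geq k}\delta_1(i),\qquad
\E\,W_r^r(\PP_{X_k|\cM_0},g)\leq\delta_p(k)^r\quad(1\leq r\leq p).
\end{equation}
For instance, if $X_i=\sum_{j\geq0}A_j\eta_{i-j}$ with centered square
integrable innovations and $\|A_j\|=O(j^{-b})$, $b>1/2$, then
$\delta_2(k)=O(k^{1/2-b})$. The innovations may be discrete. Contracting
Markov chains and expanding maps give further examples (Dedecker and Prieur,
2005).

\section{Assumptions and estimators}

We write $u^*(y)=\int e^{i\langle y,x\rangle}u(x)dx$, and $\|\cdot\|$ for the
norm of $\mathbb{L}^2(\R^d)$. The positive constants $c,C$ may depend on the
fixed parameters of the problem. They never depend on $n$, on the resolutions
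$m,M$, or on the particular law in the class considered.

\subsection{Assumptions on the errors and on the inputs}
Let $f_\varepsilon^*$ be the characteristic function of $\varepsilon_1$.
Throughout, either $\varepsilon_1=0$, in which case we put $\gamma=0$, or for
some $\gamma>0$
\begin{equation}\label{noise}
|f_\varepsilon^*(y)|\geq c(1+|y|)^{-\gamma},\qquad
|\partial^\alpha f_\varepsilon^*(y)|\leq C(1+|y|)^{-\gamma}
\quad(0\leq|\alpha|\leq d+1).
\end{equation}
An example is $f_\varepsilon^*(y)=(1+|y|^2)^{-\gamma/2}$. The derivatives are
only used for the classical lower bound with independent inputs. We put
$$
D=2\gamma+d .
$$
Let $\cS_s$ be the set of densities $g$ such that
$$
\|g\|_\infty\leq R,\qquad\int|g^*(y)|^2(1+|y|^2)^sdy\leq C_1 .
$$
For $s>d/2$ the second condition already implies that $g$ is bounded. Let
$\cP_\infty(s,a)$ be the set of laws of stationary integrable sequences with
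$g\in\cS_s$ and $\tau_\infty(k)\leq Ak^{-a}$ for all $k\geq1$. The larger set
$\cP_1(s,a)$ is defined in the same way with $\tau_1$. In all lower bounds,
$R$, $C_1$ and $A$ are taken large enough. The minimax risk on a class $\cP$
is
$$
\cR_n(\cP)=\inf_{\hat g}\sup_{\cP}\E\|\hat g-g\|^2,
$$
the infimum being over all estimators based on $Z_1,\dots,Z_n$.

\subsection{The projection spaces}
Let $\cJ=\{1,2,4,\dots\}$. We use the Meyer orthonormal basis
$(\psi_\lambda)_{\lambda\in\Lambda_m,m\in\cJ}$ of $\mathbb{L}^2(\R^d)$ (Meyer,
1990). The functions of level $m$ are the $m^{d/2}\psi(mx-l)$, where
$l\in\Z^d$ and $\psi$ runs over a finite set of real Schwartz functions with
compactly supported Fourier transforms. The scaling function is included in
level $1$, and the other $\psi^*$ vanish near the origin. We have
\begin{equation}\label{loc}
\sum_{\lambda\in\Lambda_m}|\psi_\lambda(x)|\leq Cm^{d/2},\qquad
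\sum_{\lambda\in\Lambda_m}|\nabla\psi_\lambda(x)|\leq Cm^{d/2+1}.
\end{equation}
Let $S_m$ be the closed span of level $m$, whose elements are identified with
their coefficients. Put $\theta_\lambda=\langle g,\psi_\lambda\rangle$, let
$\theta_m$ be the projection of $g$ on $S_m$, and let
$g_m=\sum_{m'\leq m}\theta_{m'}$. Sums over levels always run over $\cJ$. For
$g\in\cS_s$ we have $\|\theta_m\|\leq Cm^{-s}$ and
$|\theta_\lambda|\leq R\|\psi_\lambda\|_1$. Hence, with $s'=(s-d/2)_+$ and a
known constant $B$,
\begin{equation}\label{bm}
\|g-g_m\|^2\leq Cm^{-2s},\qquad
|\theta_\lambda|\leq b_m:=Bm^{-d/2-s'}\quad(\lambda\in\Lambda_m).
\end{equation}

\subsection{Construction of the truncated estimators}
For $t\in S_m$ let
$$
u_t(z)=\frac1{(2\pi)^d}\int e^{i\langle y,z\rangle}
\frac{t^*(-y)}{f_\varepsilon^*(y)}\,dy .
$$
Then $\E u_t(x+\varepsilon_1)=t(x)$, $\|u_t\|\leq Cm^\gamma\|t\|$ and
$|u_t(z)|\leq Cm^{D/2}\|t\|$. The last bound means that
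$\sum_{\lambda\in\Lambda_m}u_{\psi_\lambda}(z)^2\leq Cm^D$. Put
$$
\hat\theta_\lambda=\frac1n\sum_{i=1}^nu_{\psi_\lambda}(Z_i),\qquad
\bar\theta_\lambda=\frac1n\sum_{i=1}^n\psi_\lambda(X_i).
$$
We separate the errors from the inputs by conditioning, as do Comte, Dedecker
and Taupin (2006). Given the inputs, $\hat\theta_m-\bar\theta_m$ is a mean of
independent centered vectors, so that
\begin{equation}\label{noisevar}
\E\|\hat\theta_m-\bar\theta_m\|^2\leq Cm^D/n .
\end{equation}
Let $[x]_b$ be the point of $[-b,b]$ closest to $x$. The truncated estimator
is
$$
\hat g_M=\sum_{m\leq M}\sum_{\lambda\in\Lambda_m}
[\hat\theta_\lambda]_{b_m}\psi_\lambda,\qquad M\in\cJ .
$$

\subsection{The penalized estimator}\label{penest}
Fix an integer $K\geq1$, assume that $n\geq2K+1$, and put
$n'=\lfloor n/(2K+1)\rfloor$. Consider the separated blocks
$I_r=\{2rn'+1,\dots,(2r+1)n'\}$, $0\leq r\leq K$, and let
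$\hat\theta^{(r)}_\lambda$ be the mean of $u_{\psi_\lambda}(Z_i)$ over $I_r$.
The first block gives a candidate for each level, and the others give
contrasts on $S_m$:
$$
t_m=\sum_{\lambda\in\Lambda_m}
[\hat\theta^{(0)}_\lambda]_{R\|\psi_\lambda\|_1}\psi_\lambda,\qquad
\Gamma_r(t)=\|t\|^2-2\langle t,\hat\theta^{(r)}_m\rangle .
$$
With $\pen(m)=m^D/n$, level $m$ is kept if
$$
\max_{1\leq r\leq K}\Gamma_r(t_m)+\pen(m)<0 .
$$
The estimator $\tilde g_M$ is the sum of the $t_m$ over the levels $m\leq M$
which are kept. This is a hold-out rule. As in the median of means of
Nemirovsky and Yudin (1983), it is repeated on several blocks in order to get
small probabilities from second moments.

\section{Risk bounds for the truncated estimators and minimax rates}
\label{sec4}

In view of \eqref{noisevar}, the dependence only acts through
$\bar\theta_m-\theta_m$.

\begin{prop}\label{var}
Assume that $\|g\|_\infty\leq R$. For every $m\in\cJ$,
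\begin{align}
\E\|\bar\theta_m-\theta_m\|^2&\leq\frac{Cm^d}{n}
\Big(1+\sum_{k\in\cJ}\sqrt{k\,\tau_\infty(k)}\Big)^2,\label{v1}\\
\E\|\bar\theta_m-\theta_m\|^2&\leq\frac{Cm^d}{n}
\Big(1+\sum_{k=1}^{n-1}\min\big\{m\tau_1(k),\tau_1(k)^{d/(d+1)}\big\}\Big).
\label{v2}
\end{align}
If $\tau_\infty(k)\leq Ak^{-a}$ with $a<1$ and $a\neq1/d$, then for every
$q>0$
\begin{equation}\label{v3}
\sum_{\lambda\in\Lambda_m}
\E\min\{|\bar\theta_\lambda-\theta_\lambda|,qm^{d/2}\}^2
\leq Cm^d\Big(\frac1n+\frac{q^{1-a}m^{(1-ad)_+}}{n^a}\Big).
\end{equation}
\end{prop}

Put $\bar a=\min(a,1)$ and $\kappa=\max(1,\bar ad)-(1-\bar a)(s-d/2)_+$, and
define
$$
\rho_0=\rho_0(s)=\frac{2s}{2s+D},\qquad
\rho_\infty=\frac{2s\bar a}{2s+\kappa_+},\qquad
\rho_1=\frac{2sa}{2s\max(a,1)+d+1}.
$$
The exponent $\rho_0$ is that of independent inputs. The other two are
detailed in Table \ref{tab}.

\begin{thm}\label{thinf}
Let $s,a>0$ and $\rho=\min(\rho_0,\rho_\infty)$. Then
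$\cR_n(\cP_\infty(s,a))\geq cn^{-\rho}$. If $a\notin\{1/d,1\}$ and
$\kappa\neq0$, then for $M\asymp n^{\rho/(2s)}$
$$
\sup_{\cP_\infty(s,a)}\E\|\hat g_M-g\|^2\leq Cn^{-\rho}.
$$
\end{thm}

\begin{thm}\label{thone}
Let $s,a>0$ and $\rho=\min(\rho_0,\rho_1)$. Then
$\cR_n(\cP_1(s,a))\geq cn^{-\rho}$. If $a\notin\{1,1+1/d\}$, then for
$M\asymp n^{\rho/(2s)}$
$$
\sup_{\cP_1(s,a)}\E\|\hat g_M-g\|^2\leq Cn^{-\rho}.
$$
\end{thm}

In the excluded cases the minimax risk is $n^{-\rho+o(1)}$, because the classes
grow when $a$ decreases and the exponents are continuous in $a$. We have not
determined the logarithmic factors which may occur there.

\begin{table}[ht]
\caption{Exponents imposed by the dependence. The minimax exponent is the
minimum of $\rho_0$ and of the entry.}\label{tab}
\renewcommand{\arraystretch}{2.3}
{\small
\begin{tabular}{cccc}
\hline
&$a\leq1/d$&$1/d\leq a\leq1$&$a\geq1$\\\hline
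$\tau_\infty$, $s\leq\frac d2$&$\dfrac{2sa}{2s+1}$&$\dfrac{2sa}{2s+ad}$&
$\dfrac{2s}{2s+d}$\\
$\tau_\infty$, $s\geq\frac d2$&
$a\wedge\dfrac{4sa}{(1+a)(2s+d)+2(1-ad)}$&
$a\wedge\dfrac{4sa}{(1+a)(2s+d)}$&$\dfrac{2s}{2s+d}$\\
$\tau_1$&$\dfrac{2sa}{2s+d+1}$&$\dfrac{2sa}{2s+d+1}$&
$\dfrac{2s}{2s+(d+1)/a}$\\[1ex]\hline
\end{tabular}}
\end{table}

For $\tau_\infty$ and $a<1$, the lower bounds show where each entry comes
from. If $a>1/d$, the least favorable sequences stay for long periods in a
small cube. If $a<1/d$, they keep moving over the whole space, but their fine
structure is frozen for long periods, which costs little in Wasserstein
distance. The saturation at $n^{-a}$ comes from the event that a single period
covers the whole sample. For $\tau_1$, the fine structure is frozen
independently in each small cube, so that one observation reveals almost
nothing of it.

\begin{rem}
The proofs of \eqref{v1} and \eqref{v3} only use $\tau(\cM_0,X_k)$. For a
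Markov chain this equals $\tau_1(k)$, so that the upper bound of Theorem
\ref{thinf} holds for all Markov chains in $\cP_1(s,a)$. On the other hand,
its lower bound is proved with causal shifts satisfying
$\delta_1(k)\leq Ak^{-a}$. Theorem \ref{thinf} therefore also gives the minimax
rates on this smaller class.
\end{rem}

\section{Risk bounds for adaptive estimators}\label{sec5}

The estimator $\hat g_M$ has to be tuned with $s$ and $a$. We now consider
$\tilde g_M$, which uses the bound $R$ but neither $s$, $C_1$ nor $A$.

\subsection{An oracle inequality}
Put $\beta=\min(\gamma,d/2)$ if $\gamma>0$, and $\beta=d(1-1/a)$ if
$\gamma=0$.

\begin{thm}\label{oracle}
Assume that $\|g\|_\infty\leq R$ and that $\tau_\infty(k)\leq Ak^{-a}$ with
$a>1$. If $K>D/\beta$, then for every $M\in\cJ$
$$
\E\|\tilde g_M-g\|^2\leq C\min_{m\leq M}\big\{\|g-g_m\|^2+\pen(m)\big\}
+\frac{CM}{n^a}.
$$
The constant $C$ depends on $R,A,a,K,d$ and the law of the errors.
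\end{thm}

In the presence of noise, one value of $K$ suits every $a>1$. Without noise
the condition is $K>a/(a-1)$, and $K=d+2$ suits every $a\geq1+1/d$.

\subsection{The price of adaptation}
The next result shows that the last term is not due to our method. Every
estimator which resolves the frequency $M$ for independent inputs has to pay
it.

\begin{thm}\label{price}
Let $a>0$ and $0<s_0\leq d/2$. There are a constant $c>0$ and a bounded
density $g^\circ$, with finite Sobolev norms of all orders, such that the
following holds for all integers $n,M\geq1$. If an estimator $\hat g$ has MISE
at most $cM^{-2s_0}$ for all i.i.d. inputs with density in $\cS_{s_0}$, then
for some stationary inputs with density $g^\circ$ and
$\tau_\infty(k)\leq Ak^{-a}$,
$$
\E\|\hat g-g^\circ\|^2\geq c\min\{M^{-2s_0},Mn^{-a}\}.
$$
\end{thm}

\begin{cor}\label{coradapt}
\begin{enumerate}
\item Let $a>1$, $0<s_0\leq d/2$ and $s>s_0$. Among the estimators which have
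the rate $n^{-\rho_0(s_0)}$ on $\cS_{s_0}$ for i.i.d. inputs, the best possible
rate on $\cP_\infty(s,a)$ is
$$
n^{-2s/(2s+D)}+n^{-a+1/(2s_0+D)}.
$$
It is reached by $\tilde g_M$ with $M\asymp n^{1/(2s_0+D)}$.
\item Let $a>0$. There is an estimator which has the rate $n^{-\rho_0(s)}$ on
$\cP_\infty(s,a)$ for all $s$, $C_1$ and $A$ if and only if
$$
a\geq1+\frac1{2\gamma+d}.
$$
In that case one can take $\tilde g_M$ with $M\asymp n^{1/D}$.
\end{enumerate}
\end{cor}

For $d=1$ and bounded densities, the sufficient condition $a>2+4/(2\gamma+1)$
of Comte, Dedecker and Taupin is thus replaced by the necessary and sufficient
condition $a\geq1+1/(2\gamma+1)$, and the restriction $\gamma>1/2$ disappears.
Their leading constant is explicit, whereas ours is not.

\subsection{Case without noise}
For $\gamma=0$, the results above give three thresholds for the rate
$n^{-2s/(2s+d)}$. They are $a=1$ under $\tau_\infty$, $a=1+1/d$ under
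$\tau_1$, and $a=1+1/d$ for adaptation under $\tau_\infty$. The same tools
apply to the coefficients $\delta_p$. Let $\mathcal{B}_p(s,a)$ be the class of
causal shifts with $g\in\cS_s$ and $\delta_p(k)\leq Ak^{-a}$.

\begin{thm}\label{thp}
Let $\varepsilon_1=0$, $1\leq p<\infty$ and $a_p=1/\min(p,d,2)$. If $a>a_p$,
then $\cR_n(\mathcal{B}_p(s,a))\asymp n^{-2s/(2s+d)}$ for every $s>0$. If
$a<a_p$, the minimax risk is larger by a power of $n$ for all large $s$.
\end{thm}

For $d\geq2$ this covers the linear processes of Section \ref{dep} with
$g\in\cS_s$ for every $b>1$, which is the whole short memory range. No
regularity of the law of the innovations is needed. For $d=1$, on the
contrary, higher moments do not lower the threshold.

\section{Proofs}

\subsection{Proof of Proposition \ref{var}}
Let $|\cdot|_p$ be the norm of $\ell^p(\Lambda_m)$. Put
$$
Y_i=\big(m^{-d/2}(\psi_\lambda(X_i)-\theta_\lambda)\big)_{\lambda\in\Lambda_m},
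\qquad\bar Y=\frac1n\sum_{i=1}^nY_i=m^{-d/2}(\bar\theta_m-\theta_m).
$$
By \eqref{loc}, $|Y_i|_2\leq|Y_i|_1\leq C$. The vector $\E_0Y_k$ is the vector
$\xi$ of Lemma \ref{transport} for $\nu=\PP_{X_k|\cM_0}$. Hence
\begin{equation}\label{proj}
\E|\E_0Y_k|_1\leq Cm\tau_\infty(k),\qquad
\E|\E_0Y_k|_p^p\leq C\tau_\infty(k)\quad\text{for }p\in\{1+1/d,2\}.
\end{equation}
If $\tau_\infty(k)\to0$, Lemma \ref{mart} gives
$\bar Y=T_0+\sum_{k\in\cJ}T_k$, with $\E|T_0|_2^2\leq C/n$ and
$\E|T_k|_2^2\leq Ck\tau_\infty(k)/n$. Minkowski's inequality gives \eqref{v1}.

Now apply Lemma \ref{transport} to $\nu=\PP_{X_k|X_0}$. It gives
$|\xi|_\infty\leq C\min\{mW_1,W_1^{d/(d+1)}\}$. By Jensen's inequality,
$$
|\E\langle Y_0,Y_k\rangle|\leq\E\big(|Y_0|_1|\E(Y_k|X_0)|_\infty\big)
\leq C\min\{m\tau_1(k),\tau_1(k)^{d/(d+1)}\},
$$
and \eqref{v2} follows by expanding $\E|\bar Y|_2^2$.

To prove \eqref{v3}, put
$$
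(p_0,p_1,h,L)=\begin{cases}
(1,\ 1+1/d,\ m,\ nqm^d)&\text{if }a<1/d,\\
(1+1/d,\ 2,\ 1,\ nq)&\text{if }1/d<a<1 .
\end{cases}
$$
In both cases $p_0<1+a<p_1$. By \eqref{proj} and Lemma \ref{mart},
$$
\E|T_k|_{p_1}^{p_1}\leq Cn^{1-p_1}k^{p_1-1-a},\qquad
\E|T_k|_{p_0}^{p_0}\leq Chn^{1-p_0}k^{p_0-1-a}.
$$
Let $U$ and $V$ be the sums of the $T_k$, $k\in\cJ$, over $k<L$ and over
$k\geq L$. Minkowski's inequality and the summation of geometric series give
$$
\E|U|_{p_1}^{p_1}\leq Cn^{1-p_1}L^{p_1-1-a},\qquad
\E|V|_{p_0}^{p_0}\leq Chn^{1-p_0}L^{p_0-1-a}.
$$
This remains true if $L\leq1$, in which case $U=0$. Since $\bar Y=T_0+U+V$ and
$\min(|x|,q)^2\leq q^{2-p}|x|^p$ for $p\leq2$,
$$
\sum_\lambda\E\min(|\bar Y_\lambda|,q)^2\leq\frac Cn+
\frac{Cq}{L^a}\Big\{\Big(\frac L{nq}\Big)^{p_1-1}
+h\Big(\frac L{nq}\Big)^{p_0-1}\Big\}.
$$
The term in braces equals $2h$, and $qhL^{-a}=q^{1-a}m^{(1-ad)_+}n^{-a}$.
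\qed

\subsection{Proof of the upper bounds in Theorems \ref{thinf} and \ref{thone}}
\label{upper}
By \eqref{bm},
\begin{equation}\label{clip}
\big|[\hat\theta_\lambda]_{b_m}-\theta_\lambda\big|
\leq|\hat\theta_\lambda-\bar\theta_\lambda|
+\min\{|\bar\theta_\lambda-\theta_\lambda|,2b_m\}.
\end{equation}
Let
$V_m=\sum_{\lambda\in\Lambda_m}\E\min\{|\bar\theta_\lambda-\theta_\lambda|,2b_m\}^2$.
With \eqref{noisevar} we get
$$
\E\|\hat g_M-g\|^2\leq CM^{-2s}+CM^D/n+2\sum_{m\leq M}V_m .
$$
For $M\asymp n^{\rho/(2s)}$ and $\rho\leq\rho_0$, the first two terms are
$O(n^{-\rho})$.

Consider $\cP_\infty(s,a)$. If $a>1$, \eqref{v1} gives $V_m\leq Cm^d/n$. If
$a<1$, we use \eqref{v3} with $q=2Bm^{-d-s'}$. Since
$d-(1-a)(d+s')+(1-ad)_+=\kappa$, we get
$V_m\leq Cm^d/n+Cm^\kappa n^{-a}$. For $\kappa\neq0$ the sum of the last terms
is at most $CM^{\kappa_+}n^{-a}$. This is $O(n^{-\rho_\infty})$ because
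$M\leq Cn^{a/(2s+\kappa_+)}$.

Consider $\cP_1(s,a)$ and use \eqref{v2}. If $a>1+1/d$, the second term of the
minimum is summable and $V_m\leq Cm^d/n$. If $1<a<1+1/d$, we use the second
term for $k\leq m^{(d+1)/a}$ and the first one beyond, which gives
$V_m\leq Cm^{(d+1)/a}/n$. If $a<1$, the first term gives
$V_m\leq Cm^{d+1}n^{-a}$. In the last two cases
$\sum_{m\leq M}V_m=O(n^{-\rho_1})$ because $M\leq Cn^{\rho_1/(2s)}$. \qed

\subsection{Proof of the lower bounds in Theorems \ref{thinf} and \ref{thone}}
\label{lower}
The minimax risk is nonincreasing in $n$, so we may take $n$ large. We use
Assouad's lemma in the following form (Tsybakov, 2009, Theorem 2.12). Consider
laws $P_\sigma$ of the observations, with input densities $g_\sigma$, indexed
by a hypercube of dimension $N$ with Hamming distance $H$. If
$\|g_\sigma-g_{\sigma'}\|^2\geq\alpha H(\sigma,\sigma')$ for all pairs, and if
$\TV(P_\sigma,P_{\sigma'})\leq1/2$ for neighbors, then every estimator has
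maximal MISE at least $\alpha N/16$. By Pinsker's inequality,
$\KL(P_\sigma,P_{\sigma'})\leq1/2$ is enough.

Let $g^\circ$ be the density proportional to $(1+|x|^2)^{-d-1}$, and let
$\chi$ be a smooth density with compact support in $(0,1)^d$. Let $\phi$ be a
nonzero multiple of an iterated Laplacian of $\chi$, chosen so that $\phi^*$
vanishes at the origin to order at least $\gamma+d+1$ and
$|\phi|\leq\frac12\min_{[0,1]^d}g^\circ$. For an integer $m\geq1$ and
$l\in\{0,\dots,m-1\}^d$, put $\phi_l(x)=\phi(mx-l)$ and
$\chi_l(x)=\chi(mx-l)$. If $u=\sum c_l\phi_l$ with $|c_l|\leq1$, then
$g^\circ+u$ is a density, it is at least $g^\circ/2$, and
\begin{gather}
\|u\|^2=\|\phi\|^2m^{-d}\sum c_l^2,\qquad
\int|u^*|^2(1+|y|^2)^sdy\leq Cm^{2s}\|u\|^2,\label{bump}\\
W_p^p(g^\circ+u,g^\circ)\leq Cm^{-d-p}\sum|c_l| .\label{bumpW}
\end{gather}
The Sobolev bound is clear for integer $s$, the supports being disjoint, and
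it follows for all $s$ by H\"older's inequality. Both statements in
\eqref{bump} also hold with $\chi$ in place of $\phi$. For \eqref{bumpW}, move
the mass inside each cube, which is possible because $\int\phi_l=0$.

\medskip\noindent\textbf{1) Independent inputs.}
This step is classical (Fan, 1993). Take $m=\lceil n^{1/(2s+D)}\rceil$ and
$g_\sigma=g^\circ+c_0m^{-s}\sum\sigma_l\phi_l$, with $\sigma_l=\pm1$. The
density of $Z_1$ is at least $c(1+|z|^2)^{-d-1}$. By Plancherel's formula and
\eqref{noise}, the $\chi^2$ divergence between neighbors, for one observation,
is at most
\begin{multline*}
Cc_0^2m^{-2s}\sum_{|\alpha|\leq d+1}\|\partial^\alpha(\phi_l^*f_\varepsilon^*)\|^2\\
\leq Cc_0^2m^{-2s-D}\sum_{|\alpha|\leq d+1}
\int\frac{|\partial^\alpha\phi^*(y)|^2}{|y|^{2\gamma}}dy\leq\frac{Cc_0^2}n .
\end{multline*}
For $c_0$ small, Assouad's lemma gives the bound $cm^{-2s}\asymp n^{-\rho_0}$
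on all our classes. This proves the lower bound of Theorem \ref{thinf} for
$a\geq1$.

\medskip
The remaining steps use the sequences of Lemma \ref{refresh}. Such a sequence
is specified by densities $\nu_\omega$, a law $\pi$ on the states $\omega$, and
a mean holding time $L$. Since $e^{-k/L}\leq C(L/k)^a$, it satisfies
$\delta_1(k)\leq Ak^{-a}$ and $\tau_\infty(k)\leq Ak^{-a}$ for $A$ large enough
as soon as
\begin{equation}\label{budget}
wL^a\leq C,\qquad\text{where }w=\sum_\omega\pi(\omega)W_1(\nu_\omega,g^\circ).
\end{equation}
In steps 2 to 4 we have $a<1$. Note that $2s+\kappa>0$. In steps 2 and 3 we take
$$
m=\lceil n^{a/(2s+\kappa)}\rceil,\qquad\zeta=m^{-s'}/4,
$$
and a set $I$ of $N=\lceil m^{(d-2s)_+}\rceil$ indices $l$. Thus
$N\zeta^2m^{-d}\asymp m^{-2s}$.

\medskip\noindent\textbf{2) The case $a\leq1/d$.}
Let $u=\sum_{l\in I}\phi_l$, $\nu_0=g^\circ$, $\nu_1=g^\circ+u$ and
$L=\max(1,4n\zeta)$. We compare $\pi(1)=0$ with $\pi(1)=\zeta$. By
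\eqref{bump}, the marginal densities $g^\circ$ and $g^\circ+\zeta u$ belong to
$\cS_s$, and $\|\zeta u\|^2\asymp m^{-2s}$. By \eqref{bumpW},
$w\leq C\zeta Nm^{-d-1}\leq Cm^{-2s-1+s'}$. Hence
$$
wL^a\leq C+Cn^am^{-2s-1+(1-a)s'}=C+Cn^am^{-2s-\kappa}\leq C .
$$
By Lemma \ref{refresh}, the total variation distance is at most
$(1+n/L)\zeta\leq1/2$. The minimax risk is therefore at least $cm^{-2s}$.

\medskip\noindent\textbf{3) The case $1/d<a<1$.}
Take a state $o$ with $\nu_o=g^\circ$, and states $l\in I$ with
$\nu_l=m^d\chi_l$. Put $q=\zeta m^{-d}$ and $L=\max(1,4nq)$. For
$\sigma\in\{0,1\}^I$ let $\pi_\sigma(l)=q\sigma_l$, the remaining mass being
given to $o$. The marginal density is
$$
g_\sigma=\Big(1-q\sum_l\sigma_l\Big)g^\circ+\zeta\sum_l\sigma_l\chi_l ,
$$
and it belongs to $\cS_s$. We have $w\leq CNq\leq Cm^{-2s+s'}$, so that
$$
wL^a\leq C+Cn^am^{-2s-ad+(1-a)s'}=C+Cn^am^{-2s-\kappa}\leq C .
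$$
With $H=H(\sigma,\sigma')\leq N$, and since $N=o(m^d)$,
$$
\|g_\sigma-g_{\sigma'}\|\geq\zeta\sqrt{Hm^{-d}}
\big(\|\chi\|-\sqrt{Hm^{-d}}\,\|g^\circ\|\big)\geq c\,\zeta\sqrt{Hm^{-d}} .
$$
For neighbors, the total variation distance is at most $(1+n/L)q\leq1/2$.
Assouad's lemma gives the bound $cN\zeta^2m^{-d}\asymp m^{-2s}$.

Steps 2 and 3 give $cn^{-2sa/(2s+\kappa)}$, which is $cn^{-\rho_\infty}$ if
$\kappa\geq0$.

\medskip\noindent\textbf{4) The saturation.}
Let $u=\sum c_l\phi_l$ with $|c_l|\leq1$, and let $\zeta\in(0,1]$. Take $L=n$
and three states, with densities $g^\circ$, $g^\circ+u$, $g^\circ-u$ and
probabilities $1-\zeta$, $\zeta/2$, $\zeta/2$. The marginal density is
$g^\circ$. Let $\E_u$ refer to i.i.d. inputs with density $g^\circ+u$. By Lemma
\ref{refresh}(4), every estimator satisfies
\begin{equation}\label{frozen}
\E\|\hat g-g^\circ\|^2\geq\frac\zeta{2e}\E_u\|\hat g-g^\circ\|^2
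\geq\frac\zeta{2e}\Big(\frac{\|u\|^2}2-\E_u\|\hat g-g^\circ-u\|^2\Big).
\end{equation}
Take $m=1$, $u=\phi$ and $\zeta=n^{-a}$. Then \eqref{budget} holds, and both
laws belong to $\cP_\infty(s,a)$. Either the last expectation exceeds
$\|\phi\|^2/4$, or the first one is at least $cn^{-a}$. Since $\rho_\infty=a$
for $\kappa<0$, Theorem \ref{thinf} is proved.

\medskip\noindent\textbf{5) The coefficient $\tau_1$.}
Let $b\in(0,1]$ and $\mu\in(0,1/4]$. The states are the families of signs
$\omega=(\omega_l)$ indexed by all the $m^d$ cubes, and
$\nu_\omega=g^\circ+b\sum\omega_l\phi_l$. For a family of signs $\sigma$, let
the $\omega_l$ be independent under $\pi_\sigma$, with means $\mu\sigma_l$.
Then $g_\sigma=g^\circ+b\mu\sum\sigma_l\phi_l$, and
$$
\sum_\omega\pi_\sigma(\omega)\nu_\omega(x)\nu_\omega(x')
=g_\sigma(x)g_\sigma(x')+b^2(1-\mu^2)\sum_l\phi_l(x)\phi_l(x').
$$
For a $1$-Lipschitz function $h$ we have $|\int h\phi_l|\leq Cm^{-d-1}$, and
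moreover $\sum_l\|\phi_l\|_1\leq C$. By the dual formula for $W_1$ and Lemma
\ref{refresh}(2),
$$
\tau_1(k)\leq Cb^2m^{-d-1}L^ak^{-a}.
$$
For neighbors, $\KL(\pi_\sigma,\pi_{\sigma'})\leq4\mu^2$, and so
$\KL(P_\sigma,P_{\sigma'})\leq4\mu^2(1+n/L)$. Take
$m=\lceil n^{\rho_1/(2s)}\rceil$ and
$$
(b,\mu,L)=\begin{cases}
(1,\ m^{-s}/4,\ m^{(d+1)/a})&\text{if }a\geq1,\\
(m^{-s},\ 1/4,\ n)&\text{if }a<1 .
\end{cases}
$$
In both cases $b\mu=m^{-s}/4$, $b^2m^{-d-1}L^a\leq1$ and
$4\mu^2(1+n/L)\leq1/2$. The laws belong to $\cP_1(s,a)$, and Assouad's lemma
gives $cm^{-2s}\asymp n^{-\rho_1}$. \qed

\subsection{Proof of Theorem \ref{oracle}}
Fix a level $m\leq M$. Write $t=t_m$, $\theta=\theta_m$, $v=\pen(m)$ and
$e_r=\hat\theta_m^{(r)}-\theta$. The loss $\ell_m$ at this level is
$\|t-\theta\|^2$ if the level is kept, and $\|\theta\|^2$ otherwise. We shall
prove that
\begin{align}
\E\ell_m&\leq Cv,\label{low}\\
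\E\ell_m&\leq18\|\theta\|^2+Cvm^{-K\beta}+Cm\tau_\infty(n').\label{high}
\end{align}
Use \eqref{low} up to any given level, and \eqref{high} from there to $M$.
Since $K\beta>D$, the terms $vm^{-K\beta}$ add up to at most $C/n$, and the
theorem follows.

\medskip\noindent\textbf{Proof of \eqref{low}.}
By \eqref{noisevar} and \eqref{v1}, $\E\|e_r\|^2\leq Cv$ for $0\leq r\leq K$.
Also $\|t-\theta\|\leq\|e_0\|$, since
$|\theta_\lambda|\leq R\|\psi_\lambda\|_1$. If the level is not kept, then
$\|\hat\theta_m^{(r)}\|^2\leq\|t-\hat\theta_m^{(r)}\|^2+v$ for some $r$, and
therefore $\|\theta\|\leq\|t-\theta\|+2\|e_r\|+\sqrt v$. In all cases
$\ell_m\leq C(v+\sum_r\|e_r\|^2)$.

\medskip\noindent\textbf{Proof of \eqref{high}.}
Put $S=\min_{1\leq r\leq K}\langle t,e_r\rangle$ and $h=\|t\|^2/4+v$. If the
level is kept, then
$$
\|t\|^2+v<2\langle t,\theta\rangle+2S\leq\|t\|^2/2+2\|\theta\|^2+2S,
$$
that is, $\|t\|^2/4<2\|\theta\|^2+2S-h$. In all cases, therefore,
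\begin{equation}\label{basic}
\ell_m\leq18\|\theta\|^2+8(2S-h)_+ .
\end{equation}

Apply the coupling of Section \ref{coupling} to the blocks
$I_1,\dots,I_K$ in turn, with uniform variables independent of each other, of
the inputs and of the errors. At step $r$, take for $\cM$ the $\sigma$-algebra
generated by $\cM_{\max I_{r-1}}$ and by the uniform variables already used.
This gives blocks $(X_i^*)_{i\in I_r}$, distributed as $(X_1,\dots,X_{n'})$,
which are independent of each other and of
$\mathcal F=\sigma(X_i,\varepsilon_i,i\in I_0)$, and such that
$\E\sum_{i\in I_r}|X_i-X_i^*|\leq n'\tau_\infty(n')$. Put
$$
N_r=\frac1{n'}\sum_{i\in I_r}\big(u_t(Z_i)-t(X_i)\big),\qquad
J_r=\frac1{n'}\sum_{i\in I_r}\big(t(X_i^*)-\langle t,g\rangle\big),
$$
and $S^*=\min_r(N_r+J_r)$. The coefficients of $t$ are bounded by $Cm^{-d/2}$.
By \eqref{loc}, $t$ is $Cm$-Lipschitz, whence
\begin{equation}\label{coupl}
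\E|S-S^*|\leq CKm\tau_\infty(n').
\end{equation}

Let $\mathcal G$ be generated by $\mathcal F$ and by all the $X_i$ and $X_i^*$.
Given $\mathcal G$, the $N_r$ are independent and centered. They vanish if
$\gamma=0$. Let $\gamma>0$. The Fourier transform of $u_t^2$ is bounded by
$\|u_t\|^2$ and supported in a ball of radius $Cm$. By Fourier inversion, for
every $x$,
$$
\int u_t(x+z)^2\,\PP_{\varepsilon_1}(dz)
\leq\|u_t\|^2\int_{|y|\leq Cm}|f_\varepsilon^*(y)|dy\leq Cm^{D-\beta}\|t\|^2 .
$$
Hence $\E(N_r^2|\mathcal G)\leq Cvm^{-\beta}h$.

Given $\mathcal F$, the $J_r$ are independent and centered. For a fixed
$t\in S_m$, let $y_i=t(X_i)-\langle t,g\rangle$. We have
$\E y_0^2\leq R\|t\|^2$. Together with \eqref{proj} and the Cauchy--Schwarz
inequality, this gives $\E(\E_0y_k)^2\leq C\|t\|^2\min(1,m^dk^{-a})$. By Lemma
\ref{mart},
$$
\E(J_r^2|\mathcal F)\leq\frac{C\|t\|^2}n
\Big(1+\sum_{k\in\cJ}\sqrt{k\min(1,m^dk^{-a})}\Big)^2
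\leq\frac{Cm^{d/a}\|t\|^2}n\leq Cvm^{-\beta}h ,
$$
where we used $a>1$ and $d/a\leq D-\beta$. For $x>0$, Chebyshev's inequality
gives
$$
\PP(2S^*>x|\mathcal G)\leq\prod_{r=1}^K
\Big(\mathbf 1_{J_r>x/4}+\frac{Cvm^{-\beta}h}{x^2}\Big),
$$
and then $\PP(2S^*>x|\mathcal F)\leq(Cvm^{-\beta}h/x^2)^K$. Integrating over
$x>h$, and using $h\geq v$,
$$
\E\big((2S^*-h)_+|\mathcal F\big)\leq Ch(vm^{-\beta}/h)^K\leq Cvm^{-K\beta}.
$$
With \eqref{basic} and \eqref{coupl}, this proves \eqref{high}. \qed

\subsection{Proofs of Theorem \ref{price} and Corollary \ref{coradapt}}
We use \eqref{frozen} as a constrained risk inequality, in the spirit of Brown
and Low (1996). Take $m=M$ and $u=\sum_{l\in I}\phi_l$, where $I$ has
$\lceil M^{d-2s_0}\rceil$ elements. By \eqref{bump} and \eqref{bumpW},
$$
g^\circ+u\in\cS_{s_0},\qquad\|u\|^2\asymp M^{-2s_0},\qquad
W_1(g^\circ\pm u,g^\circ)\leq CM^{-2s_0-1}.
$$
Thus \eqref{budget} holds with $L=n$ and $\zeta=\min(1,M^{2s_0+1}n^{-a})$. If
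$c$ is small enough, the assumption gives
$\E_u\|\hat g-g^\circ-u\|^2\leq\|u\|^2/4$. Then \eqref{frozen} gives
$\E\|\hat g-g^\circ\|^2\geq\zeta\|u\|^2/(8e)$, which proves Theorem
\ref{price}.

The upper bounds of Corollary \ref{coradapt} follow from Theorem \ref{oracle}
and \eqref{bm}. In (2), note that $Mn^{-a}=O(1/n)$. For the lower bound in (1),
apply Theorem \ref{price} with $M=\lfloor c'n^{1/(2s_0+D)}\rfloor$ and $c'$
small. Since $M^{2s_0+1}\leq n\leq n^a$, the minimum equals $Mn^{-a}$. The term
$n^{-\rho_0(s)}$ comes from Theorem \ref{thinf}. For the necessity in (2), we
may assume that $1<a<1+1/D$, since the classes decrease with $a$. For $s_0$
small and $s$ large we have $a-1/(2s_0+D)<\rho_0(s)$, and (1) applies. \qed

\subsection{Proof of Theorem \ref{thp}}
Let $r=\min(p,d,2)$. By \eqref{shift} and Lemma \ref{transport}(3),
$\E|\E_0Y_k|_2^2\leq Ck^{-ar}$. If $ar>1$, Lemma \ref{mart} gives
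$\E\|\bar\theta_m-\theta_m\|^2\leq Cm^d/n$. We conclude as in Section
\ref{upper} and in step 1 of Section \ref{lower}.

If $ar<1$, one of the three following cases occurs. In each of them, Lemma
\ref{refresh}(1) gives $\delta_p(k)\leq Ck^{-a}$.

If $a<1/d$, use the sequences of step 5 with $b=1$, $\mu=m^{-s}/4$,
$L=m^{1/a}$ and $m=\lceil n^{1/(2s+1/a)}\rceil$. Here
$W_p(\nu_\omega,g^\circ)\leq C/m$ and $4\mu^2(1+n/L)\leq1/2$. The minimax risk
is at least $cn^{-2s/(2s+1/a)}$.

If $a<1/p$, use step 4 with $u=\phi$ and $\zeta=n^{-ap}$. The minimax risk is
at least $cn^{-ap}$.

If $a<1/2$, take $L=n$, $\nu_0=g^\circ$ and $\nu_1=g^\circ(\cdot-x_n)$ with
$|x_n|=n^{-a}$. Compare $\pi(1)=0$ with $\pi(1)=1/4$. The total variation
distance is at most $1/2$, and $\|\nu_1-\nu_0\|\asymp n^{-a}$. The minimax risk
is at least $cn^{-2a}$.

For $s$ large, each of these exponents is smaller than $2s/(2s+d)$. \qed

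\section{Technical lemmas}

The first assertion of the next lemma is the usual bound for Lipschitz test
functions. For $d=1$, the bound that (2) gives on a single coefficient is the
analogue of the comparison between the Kolmogorov and Wasserstein distances
used by Dedecker and Prieur (2005). The point is that it holds for the sum
over all coefficients, uniformly in $m$.

\begin{lem}\label{transport}
Let $g$ be a density bounded by $R$, let $\nu$ be any law on $\R^d$, and put
$\xi_\lambda=m^{-d/2}(\int\psi_\lambda d\nu-\theta_\lambda)$ for
$\lambda\in\Lambda_m$. Then
\begin{enumerate}
\item $\sum_\lambda|\xi_\lambda|\leq CmW_1(\nu,g)$;
\item $\sum_\lambda|\xi_\lambda|^{1+1/d}\leq CW_1(\nu,g)$;
\item $\sum_\lambda\xi_\lambda^2\leq CW_r^r(\nu,g)$ for $1\leq r\leq\min(d,2)$.
\end{enumerate}
\end{lem}

\begin{proof}
It is enough to treat one generator $\psi$, so that the index is $l\in\Z^d$.
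Let $U\sim g$ and $V\sim\nu$ be optimal for $W_r=W_r(\nu,g)$, with $r=1$ for
(1) and (2). With $\Psi(x)=(1+|x|)^{-d-1}$ we have
$$
|\psi(x)-\psi(y)|\leq C\min(1,|x-y|)\,(\Psi(x)+\Psi(y)).
$$
Put $H_l=\Psi(mU-l)+\Psi(mV-l)$, $h_l=\E H_l$ and $w_l=\E(|U-V|^rH_l)$. Since
$\sum_lH_l\leq C$, we have $\sum_lw_l\leq CW_r^r$. By H\"older's inequality,
\begin{equation}\label{xi}
|\xi_l|\leq Ch_l\leq C,\qquad|\xi_l|^r\leq Cm^rw_lh_l^{r-1}.
\end{equation}
For $r=1$ this gives (1).

Consider the cubes $Q_j=m^{-1}(j+[0,1)^d)$, $j\in\Z^d$. Put $\nu_j=\nu(Q_j)$ if
$\nu(Q_j)\geq2R(3/m)^d$, and $\nu_j=0$ otherwise. Suppose that $\nu_j>0$. The
cube with the same center as $Q_j$ and with side
$\varrho=(\nu_j/2R)^{1/d}\geq3/m$ has mass at most $\nu_j/2$ under $g$. With
probability at least $\nu_j/2$, therefore, $V$ lies in $Q_j$ and $U$ lies
outside this larger cube, and then $|U-V|\geq\varrho/3$. Summing over $j$,
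\begin{equation}\label{heavy}
\sum_j\nu_j^{1+r/d}\leq CW_r^r .
\end{equation}
Splitting the expectation $h_l$ according to the cubes, we find a constant
$C_0$ such that
$$
h_l\leq C_0m^{-d}+C_0\sum_j\Psi(j-l)\nu_j .
$$
If $h_l>2C_0m^{-d}$, then $|\xi_l|\leq C\sum_j\Psi(j-l)\nu_j$. By Young's
inequality and \eqref{heavy}, the sum of $|\xi_l|^{1+r/d}$ over these indices
is at most $CW_r^r$. So is the sum of $\xi_l^2$, because $|\xi_l|\leq C$ and
$r\leq d$. If $h_l\leq2C_0m^{-d}$, then \eqref{xi} and $r\leq\min(d,2)$ give
$$
\xi_l^2\leq Ch_l^{2-r}|\xi_l|^r\leq Cm^rh_lw_l\leq Cw_l ,
$$
and, for $r=1$, $|\xi_l|^{1+1/d}\leq Ch_l^{1/d}mw_l\leq Cw_l$. This proves (2)
and (3).
\end{proof}

The next lemma is a dyadic form of the decomposition of McLeish (1975).

\begin{lem}\label{mart}
Let $Y_i=F(X_i)$ take its values in $\ell^2$, with $\E|Y_0|_2^2<\infty$. Put
$$
T_0=\frac1n\sum_{i=1}^n(Y_i-\E_{i-1}Y_i),\qquad
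T_k=\frac1n\sum_{i=1}^n(\E_{i-k}Y_i-\E_{i-2k}Y_i)\quad(k\in\cJ).
$$
Then $\E|T_0|_2^2\leq n^{-1}\E|Y_0|_2^2$ and, for $1\leq p\leq2$,
$$
\E|T_k|_p^p\leq8(k/n)^{p-1}\,\E|\E_0Y_k|_p^p .
$$
If $\E|\E_0Y_k|_2^2\to0$, then
$n^{-1}\sum_{i=1}^nY_i=T_0+\sum_{k\in\cJ}T_k$ in quadratic mean.
\end{lem}

\begin{proof}
The terms of $T_0$ are orthogonal. The variable
$d_i=\E_{i-k}Y_i-\E_{i-2k}Y_i$ is $\cM_{i-k}$-measurable, and
$\E_{i-k}d_{i+k}=0$. Along each residue class modulo $k$, the $d_i$ are thus
martingale differences. For real martingale differences,
$\E|\sum x_i|^p\leq2\sum\E|x_i|^p$ (von Bahr and Esseen, 1965). Apply this to
each coordinate and each class, and add the $k$ classes by H\"older's
inequality. We get
$$
\E|nT_k|_p^p\leq2k^{p-1}n\,\E|d_0|_p^p\leq8k^{p-1}n\,\E|\E_0Y_k|_p^p .
$$
Finally, for $L\in\cJ$, the mean of the $Y_i$ differs from $T_0$ plus the sum
of the $T_k$, $k\in\cJ$, $k<L$, by $n^{-1}\sum_i\E_{i-L}Y_i$, which tends to
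zero.
\end{proof}

Chains with long holding times are a classical source of counterexamples for
mixing sequences (Doukhan, Massart and Rio, 1994). Here it is the law of the
input that is held. Let $(\nu_\omega)$ be a finite family of densities, $\pi$ a
law on the states $\omega$, and $L\geq1$. Let $(\omega_i)_{i\in\Z}$ be the
stationary chain which, at each time, is drawn afresh from $\pi$ with
probability $1/L$ and stays unchanged otherwise. Given this chain, the $X_i$
are independent with densities $\nu_{\omega_i}$. Their marginal density is
$\sum\pi(\omega)\nu_\omega$. Let $P_\pi$ be the law of $(Z_1,\dots,Z_n)$.

\begin{lem}\label{refresh}
\begin{enumerate}
\item For each $p\geq1$, the sequence $(X_i)$ can be realized as a causal
shift with
$$
\delta_p(k)^p\leq2^pe^{-k/L}\sum_\omega\pi(\omega)W_p^p(\nu_\omega,g^\circ).
$$
\item If $(V,V')$ has density $\sum\pi(\omega)\nu_\omega(x)\nu_\omega(x')$,
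then $\tau_1(k)\leq e^{-k/L}\tau(\sigma(V),V')$.
\item $\TV(P_\pi,P_{\pi'})\leq(1+n/L)\TV(\pi,\pi')$, and the same holds for
$\KL$.
\item If $L=n$, then $P_\pi$ is at least $\pi(\omega)/e$ times the law of the
observations for i.i.d. inputs with density $\nu_\omega$.
\end{enumerate}
\end{lem}

\begin{proof}
By gluing optimal couplings, build $U\sim g^\circ$ and variables
$V_\omega\sim\nu_\omega$ with $\E|V_\omega-U|^p=W_p^p(\nu_\omega,g^\circ)$. The
innovation at time $i$ consists of the coin which decides on a fresh draw, of
a state with law $\pi$, and of a copy of the family $(V_\omega)$. The input
$X_i$ is the coordinate $\omega_i$ of this copy. Then $X_k=X_k^*$ unless there
is no fresh draw at the times $1,\dots,k$, an event of probability at most
$e^{-k/L}$. Given this event, $(X_k,X_k^*)$ is distributed as
$(V_\omega,V_{\omega'})$, with $\omega,\omega'$ independent of law $\pi$. The
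triangle inequality gives (1). Given the same event, $(X_0,X_k)$ is distributed
as $(V,V')$, and given its complement the two variables are independent. This
gives (2).

The times of the fresh draws have a law which does not depend on $\pi$. Given
these times, the observations are obtained from independent draws from $\pi$
through a kernel which does not depend on $\pi$. The mean number of these draws
is at most $1+n/L$, which gives (3). Finally, for $L=n$, the event
$\omega_1=\dots=\omega_n=\omega$ has probability at least
$\pi(\omega)(1-1/n)^{n-1}\geq\pi(\omega)/e$.
\end{proof}

\end{document}
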